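# Concise Regexes and Shortest Common Supersequences: NP-Hardness of Polynomial-Factor Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Concise Regex Problem asks for a regular expression with the fewest letters whose language is finite and contains a given set of examples. Kim et al. showed that it is NP-complete by identifying its optimum with the length of a shortest common supersequence. We prove that, for some constant $\delta>0$, it is NP-hard to approximate this optimum within $N^\delta$, where $N$ is the total length of the examples. The reduction is deterministic and runs in polynomial time. Since ratio $\sqrt N$ is easy to achieve, the best polynomial-time ratio is $N^{\Theta(1)}$ unless P = NP.

## 1 Introduction

A regex synthesizer is useful only if its output is much shorter than a list of the examples. In their work on ReSyn, Kim et al. [2026] formalize this goal as the Concise Regex Problem and prove it NP-complete. They use this result to motivate learning an approximately optimal decomposition.

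However, NP-completeness does not say how good an efficient approximation can be. To our knowledge, the strongest published lower bounds are those of Jiang and Li [1995] for the equivalent Shortest Common Supersequence (SCS) problem. Table 1 compares them with ours.

| Result | Ratio excluded | Assumption |
|---|---|---|
| Kim et al. [2026] | $1$ | P ≠ NP |
| Jiang and Li [1995] | every constant | P ≠ NP |
| Jiang and Li [1995] | $\log^\delta \lvert S\rvert$ | NP ⊄ quasi-polynomial time |
| **Theorem 1** | $N^\delta$ | **P ≠ NP** |

*Table 1: Hardness for a sample $S$ of total length $N$.*

This paper makes three contributions:

- We prove NP-hardness of approximation within a fixed power of the whole input length. The same power of the number of examples, of the alphabet size, or of the optimum is therefore also excluded.
- We show that a small set containing many low-degree curves has algebraic structure. This lets us repeat a differential test many times using the randomness of one test.
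- We compile the resulting tests into positive examples, losing only a constant factor in the exponent of the gap.

## 2 Related Work

**Hardness of Regex Inference.** Minimum consistent expressions and automata are hard to find or approximate when negative examples are present [Angluin, 1978; Pitt and Warmuth, 1993]. Gruber et al. [2021] prove inapproximability for minimizing a star-free expression while preserving its language. Neither setting covers positive examples alone.

**Common Supersequences.** SCS is NP-complete [Maier, 1978], even over two letters [Räihä and Ukkonen, 1981]. Jiang and Li [1995] amplify a constant gap by a product construction. Each product multiplies the gap by a constant but enlarges the instance by at least a polynomial factor, so this does not give a polynomial gap.

**Algebraic Proof Checking.** A usual route to polynomial gaps assumes the sliding scale conjecture; see Dinur et al. [2015]. We neither assume nor prove it. Our tests make many queries, and their soundness is measured by list size, as for monotone satisfying assignments [Dinur and Safra, 2004].

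Several of our tools are borrowed. Appendix A uses the polynomial method [Dvir, 2009; Guth and Katz, 2010] and the zero-pattern argument of Rónyai et al. [2001]. Its degree-one case plays the role of a polynomial Freiman–Ruzsa theorem [Gowers et al., 2025]. Appendix B uses the zero test of Ben-Sasson and Sudan [2008], derivatives as in multiplicity codes [Kopparty et al., 2014], and the matrices of Gabizon and Raz [2008]. Appendix D uses rank-metric codes in the style of Roth [1991], error locators as in Polishchuk and Spielman [1994], and the checkpoint trees of Nepomnjaščiĭ [1970].

**Positioning of Our Work.** We keep the problem and the complexity assumption of Kim et al. and strengthen the conclusion. The main new steps are the soundness proof for the repeated differential test and the encoding of tests by nested lexicographic loops.

## 3 Proposed Method

We first fix notation, then state one lemma for each stage of the reduction, and finally derive the theorem. The appendices contain the full proofs of the three stages.

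**Definitions and Notation.** Regexes are built from letters and the empty string by union, concatenation, option and star. Character classes and counted repetitions are charged as if written out, since free counters would make the problem trivial. The cost of a regex is its number of letter occurrences. For a finite sample $S$, let $c_E(S)$ be the least cost of a regex whose language is finite and contains $S$. The alphabet is part of the input.

**Lemma 1** (Kim et al., 2026). *$c_E(S)$ is the length of a shortest common supersequence of $S$.*

*Proof.* A common supersequence $a_1\cdots a_t$ gives the regex $a_1?\cdots a_t?$. Conversely, if a regex has a finite language, no letter lies under a star. By induction, each of its words is then a subsequence of its letters read from left to right. ∎

We reduce from 3-colorability of a graph $\mathcal G$ with $n$ vertices, where $n$ is large. For a large integer constant $C$, put
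$$H=\{1,\dots,\lceil\log n\rceil\},\qquad w=\lceil\log n/\log|H|\rceil,\qquad m=8w.$$
Let $q$ be the least prime congruent to $1$ modulo $30m|H|^C$, and let $\mathbb F=\mathbb F_q$. By Linnik's theorem this prime is polynomially bounded in the modulus. Hence $q$ is polylogarithmic in $n$, and $q^m=n^{\Theta(1)}$.

A *line* in $\mathbb F^m$ is a parametrized map $\ell(\tau)=u+\tau u'$ with *direction* $u'\ne0$. The *base* of a vector in $\mathbb F^M$ consists of its first $m$ coordinates. A *curve of degree $d$ over $\ell$* is an $M$-tuple $c$ of polynomials of degree at most $d$ whose base is $\ell$. Its *points* are the values $c(\tau)$ for $\tau\in\mathbb F$, and its *velocities* are the derivatives $c'(\tau)$.

**Three-Stage Reduction.** The first stage turns coloring into a covering problem for curves.

**Lemma 2.** *Let $\beta=1/32000$. In polynomial time one can compute polylogarithmic $d,M$ and, for each line, a circuit of polylogarithmic size that declares certain degree-$d$ curves over it* legal, *such that:*

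*(a) If $\mathcal G$ is 3-colorable, some polynomial map $F:\mathbb F^m\to\mathbb F^M$ restricts to a legal curve over every line.*

*(b) If a set of at most $q^{(1+\beta)m}$ points contains a legal curve over at least half of the lines, then $\mathcal G$ is 3-colorable.*

The second stage replaces curves by fingerprints. Extend the circuit of $\ell$ so that it also computes the binary codes of all points $c(\tau)$, and write it with NAND gates. The relation $z=\mathrm{NAND}(x,y)$ holds exactly when $x+y+2z-z'=2$ for some bit $z'$. Thus accepting computations are the 0/1 solutions of a linear system $A_\ell x=b_\ell$ over $\mathbb F$. We pad it to have $L$ bits and at most $L$ equations, where $L$ is a power of $m$ and is polylogarithmic in $n$. Write $x[\tau]$ for the bits that code $c(\tau)$.

For $\alpha\in\mathbb F_{q^m}$, let $\mathrm{fp}_\alpha(x)=\sum_{i\ge1}x_i\alpha^i$. A *test* is a triple $(\ell,\alpha,\alpha')$. A *run* of the test is a family $(x^\tau)_{\tau\in\mathbb F}$ of $L$-bit strings such that all $\mathrm{fp}_\alpha(x^\tau)$ are equal and $\mathrm{fp}_\alpha(A_\ell x^\tau)=\mathrm{fp}_\alpha(b_\ell)$ for all $\tau$. For each $\tau$, the run makes the following *reports*:

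- $\mathrm{fp}_\alpha(x^\tau_{\le i})$ under the key $(\ell,\alpha)$, for $1\le i\le L$;
- $\mathrm{fp}_{\alpha'}(x^\tau_{\le i})$ under the key $(\ell,\alpha')$, for $1\le i\le L$;
- $\mathrm{fp}_\alpha(x^\tau[\tau])$ under the key $(\ell(\tau),\alpha)$.

A family of lists, one for each key, *accepts* a test if some run has every reported value in the list of its key.

**Lemma 3.** *(a) If $\mathcal G$ is 3-colorable, runs can be chosen for all tests so that each reported value depends only on its key and its position in the run.*

*(b) If lists of size at most $q^{\beta m/4}$ accept at least $9/10$ of the tests, then $\mathcal G$ is 3-colorable.*

The third stage produces the examples.

**Lemma 4.** *For every $\eta>0$ and every sufficiently large $C$, there are $\delta_0>0$ and a polynomial-time construction of a sample $S$ and an integer $r$ such that:*

*(a) If $\mathcal G$ is 3-colorable, then $c_E(S)\le r$.*

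*(b) If $c_E(S)\le q^{\delta_0m}r$, then some lists of size at most $q^{\eta m}$ accept at least $9/10$ of the tests.*

**Theoretical Hardness of Approximate Decomposition.** Together, the three stages give our main result.

**Theorem 1.** *There is a constant $\delta>0$ such that, given a sample $S$ of total length $N$ and an integer $r$, it is NP-hard to distinguish $c_E(S)\le r$ from $c_E(S)>N^\delta r$. The same holds for the length of a shortest common supersequence.*

*Proof.* Apply Lemma 4 with $\eta=\beta/4$. If $\mathcal G$ is 3-colorable, then $c_E(S)\le r$. Otherwise Lemmas 3(b) and 4(b) give $c_E(S)>q^{\delta_0m}r$. Since $N\le n^{O(1)}\le q^{O(m)}$, this factor is at least $N^\delta$ for a constant $\delta>0$. The last claim follows from Lemma 1. ∎

The theorem also applies to the alignment and decomposition costs of Kim et al., which equal $c_E(S)$.

It is optimal up to the value of $\delta$. Suppose $S$ uses $a$ letters and its longest string has length $t$. Concatenating the examples gives a supersequence of length $N$. Repeating the alphabet $t$ times gives one of length $at\le c_E(S)^2$. The shorter of the two has length at most $\sqrt N\,c_E(S)$. The second also has ratio at most $a$, so the growing alphabet is necessary.

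## 4 Conclusions

Unless P = NP, no polynomial-time synthesizer can guarantee a regex within a factor $N^\delta$ of the most concise one, even without negative examples. This is a worst-case statement and does not conflict with good results on benchmarks. Our exponent is very small, and the optimal exponent in $(0,1/2]$ remains open.

## References

- D. Angluin. On the complexity of minimum inference of regular sets. *Inf. Control*, 1978.
- E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
- W. Bruns and J. Herzog. *Cohen–Macaulay Rings*. Cambridge University Press, 1998.
- M. Chardin and P. Philippon. Régularité et interpolation. *J. Algebraic Geom.*, 1999.
- I. Dinur, P. Harsha and G. Kindler. Polynomially low error PCPs with polyloglog n queries via modular composition. *STOC*, 2015.
- I. Dinur and S. Safra. On the hardness of approximating label-cover. *Inf. Process. Lett.*, 2004.
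- Z. Dvir. On the size of Kakeya sets in finite fields. *J. AMS*, 2009.
- A. Gabizon and R. Raz. Deterministic extractors for affine sources over large fields. *Combinatorica*, 2008.
- W. T. Gowers, B. Green, F. Manners and T. Tao. On a conjecture of Marton. *Ann. Math.*, 2025.
- H. Gruber, M. Holzer and S. Wolfsteiner. On minimizing regular expressions without Kleene star. *FCT*, 2021.
- L. Guth and N. Katz. Algebraic methods in discrete analogs of the Kakeya problem. *Adv. Math.*, 2010.
- T. Jiang and M. Li. On the approximation of shortest common supersequences and longest common subsequences. *SIAM J. Comput.*, 1995.
- S. Kim, H. Cheon, S.-H. Kim, Y.-S. Han and S.-K. Ko. ReSyn: A generalized recursive regular expression synthesis framework. arXiv:2603.24624, 2026.
- S. Kopparty, S. Saraf and S. Yekhanin. High-rate codes with sublinear-time decoding. *J. ACM*, 2014.
- D. Maier. The complexity of some problems on subsequences and supersequences. *J. ACM*, 1978.
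- V. Nepomnjaščiĭ. Rudimentary predicates and Turing calculations. *Soviet Math. Dokl.*, 1970.
- L. Pitt and M. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *J. ACM*, 1993.
- A. Polishchuk and D. Spielman. Nearly-linear size holographic proofs. *STOC*, 1994.
- K.-J. Räihä and E. Ukkonen. The shortest common supersequence problem over binary alphabet is NP-complete. *Theor. Comput. Sci.*, 1981.
- L. Rónyai, L. Babai and M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. AMS*, 2001.
- R. Roth. Maximum-rank array codes and their application to crisscross error correction. *IEEE Trans. Inf. Theory*, 1991.

## A Small Sets Containing Many Curves

In this appendix $m\le M$, $d\ge1$ and the prime $q$ are arbitrary. For $Y\subseteq\mathbb F^M$, let $h_Y(e)$ be the dimension of the space of functions on $Y$ given by polynomials of degree at most $e$. Extending the field does not change it.

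**Lemma 5.** *Let $0<\varepsilon\le1/10$, $\gamma=\varepsilon^2m/20$ and $E=\lfloor q^\varepsilon\rfloor$. Suppose that $m$ is large in terms of $\varepsilon$ and that $q^{\varepsilon^2/20}\ge2dM^2$. Consider at least $q^{2m-\gamma}$ curves of degree $d$, over distinct lines, with at most $q^{m+\gamma}$ points in total.*

*Then there are an integer $m'\le(1+\varepsilon)m$, a tuple $Q$ of $M-m'$ polynomials of degree at most $E$, and a set $Y^*$ of at least $q^{(1-3\varepsilon)m}$ of the points, such that:*

*(a) At each $y\in Y^*$, we have $Q(y)=0$ and $\dim\ker dQ(y)=m'$. This kernel contains velocities at $y$ of the given curves, with at least $q^{(1-3\varepsilon)m}$ distinct bases.*

*(b) $h_{Y^*}(M^2E)\le q^{2\varepsilon m}$.*

*Proof.* **Pruning.** While some point is met by remaining curves in fewer than $q^{m-2\gamma-2}$ directions, delete the curves through it. At most $q$ curves share a point and a direction, so fewer than $q^{2m-\gamma-1}$ curves are deleted. At least half remain. Let $Y$ be the set of their points.

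**Interpolation.** Let $1\le de<q$, and fix $I\subseteq\mathbb F$ of size $de+1$. Choose uniformly random affine coordinates on the base. Call an index $j$ *available* at $y\in Y$ if some curve through $y$ has a direction whose last nonzero coordinate is the $j$th. Call $y$ a *seed* if its $j$th base coordinate lies in $I$ for every available $j$.

A polynomial of degree at most $e$ that vanishes on the seeds vanishes on $Y$. To see this, order $\mathbb F$ with $I$ first, and order bases lexicographically from the last coordinate. Every non-seed lies on a curve with $de+1$ earlier points, so induction applies. Hence $h_Y(e)$ is at most the number of seeds.

The directions at $y$ occupy at least a $q^{-2\gamma-2}$ fraction of projective space. There are $q^{j-1}$ projective points whose last nonzero coordinate is the $j$th, and each two of them form a uniformly random distinct pair. By Chebyshev's inequality, $j$ is unavailable with probability at most $q^{2\gamma+3-j}$. The random origin makes the coordinates of $y$ uniform and independent of availability. Summing over the largest unavailable index, taken as $0$ if there is none, gives
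$$\Pr[y\text{ is a seed}]\le\sum_{j=0}^m q^{2\gamma+3-j}(|I|/q)^{m-j}\le2q^{2\gamma+3-m}|I|^m.$$
Thus $h_Y(e)\le q^{3\gamma+4}(2de)^m$. In particular,
$$h_Y(M^2E)\le q^{5\gamma}E^m\le q^{2\varepsilon m}.\tag{A1}$$
This proves (b) for every $Y^*\subseteq Y$.

**Relations.** Put $m'=\min(M,\lfloor(1+\varepsilon)m\rfloor)$. For $m'<i\le M$, the number of monomials of degree at most $E$ in $i$ variables is at least
$$(E/M)^{(1+\varepsilon)m}\ge q^{9\gamma}E^m>h_Y(E).$$
So, in any linear coordinates, some nonzero polynomial $P_i$ of degree at most $E$ in the first $i$ coordinates vanishes on $Y$. Choose these for $i=M,M-1,\dots,m'+1$. After choosing $P_i$, change the first $i$ coordinates linearly and rescale to make it monic in the $i$th. This is possible because $E<q$, and it preserves the form of the earlier choices. Since $dE<q$, every $P_i$ vanishes identically on every remaining curve.

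For a curve $c$, let $e_i\ge1$ be least such that $\partial_i^{e_i}P_i$ does not vanish identically on $c$. It exists because $P_i$ is monic of degree less than $q$. Call $\mathbf e=(e_i)$ the *pattern* of $c$, and put $J_{\mathbf e}=\prod_i\partial_i^{e_i}P_i$.

The polynomial $J_{\mathbf e}$ is nonzero at some point of each curve of pattern $\mathbf e$, because $dME<q$. It vanishes on curves of pattern $\mathbf e'$ unless $\mathbf e'\le\mathbf e$ coordinatewise. By triangularity, the $J_{\mathbf e}$ for the patterns that occur are linearly independent on $Y$. By (A1), at most $q^{2\varepsilon m}$ patterns occur.

**Counting.** Hence there are $\mathbf e$ and $\tau$ such that at least $\frac12q^{2m-\gamma-2\varepsilon m-1}$ curves have pattern $\mathbf e$ and satisfy $J_{\mathbf e}(c(\tau))\ne0$. Put $Q_i=\partial_i^{e_i-1}P_i$. These polynomials vanish on those curves, so $dQ$ annihilates their velocities. At each point $c(\tau)$, the matrix $dQ$ has a triangular minor equal to $J_{\mathbf e}(c(\tau))$, so it has full rank.

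Assign each such curve to $c(\tau)$. Curves assigned to one point have distinct directions, so a point receives at most $q^m$ curves. Let $Y^*$ consist of the points that receive at least $q^{(1-3\varepsilon)m}$. The other points receive at most $q^{2m+\gamma-3\varepsilon m}$ curves in total, which is less than half. Therefore $|Y^*|\ge q^{(1-3\varepsilon)m}$. ∎

The next fact is classical; compare Chardin and Philippon [1999].

**Lemma 6.** *If $Y$ consists of isolated points of an algebraic set in $\overline{\mathbb F}^M$ defined in degree at most $e$, then $h_Y(Me)=|Y|$.*

*Proof.* Take $M$ generic linear combinations $f_i$ of the equations. The points of $Y$ remain isolated zeros. Write $f_i(x)-f_i(z)=\sum_ja_{ij}(x,z)(x_j-z_j)$ with $\deg a_{ij}<e$, and let $J=\det(a_{ij})$.

Fix $y\in Y$, and let $O$ be the local ring of $\overline{\mathbb F}[z]/(f)$ at $y$. Wiebe's lemma states that the determinant $J(y,z)$, which expresses the regular sequence $f$ in the generators $z_j-y_j$, generates the socle of $O$ [Bruns and Herzog, 1998, §2.3]. In particular it is nonzero in $O$. For any other $y'\in Y$, Cramer's rule shows that every $z_j-y'_j$ annihilates $J(y',z)$. One of these is a unit, so $J(y',z)=0$ in $O$.

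Applying a suitable linear functional on $O$ to $J(x,z)$ now gives a polynomial in $x$ of degree at most $Me$ that is nonzero at $y$ and zero on the rest of $Y$. ∎

## B From Colorings to Curves: Proof of Lemma 2

### B.1 A Differential System

Add isolated vertices so that the vertex set is $H^w$. Let $\mathrm{Adj}(y,y')$ interpolate the adjacency matrix with individual degrees below $|H|$. Put $\pi(t)=\prod_{h\in H}(t-h)$, $d=4w|H|$ and $v=4w=m/2$.

Group $v$ variables as $x=(y,y',z)$, with lengths $w,w,2w$. Define
$$\Delta=\sum_{j\le2w}z_j\partial_j,\qquad \Delta'=\sum_{j\le w}(y'_j-y_j)(\partial_j+\partial_{w+j}).$$
The unknown functions are $A$ and $P_j,P'_j$ for $j\le2w$. For each unknown $f$, we require $\Delta^{d+1}f=0$ and $\partial_jf=0$ for $j>2w$. We also require $\partial_jA=0$ for $j>w$. Finally, with $A_*=\sum_{j=0}^d(\Delta')^jA/j!$, we require
$$A^3-A=\sum_{j\le2w}\pi(x_j)P_j,\qquad \mathrm{Adj}\cdot(A^2+AA_*+A_*^2-1)=\sum_{j\le2w}\pi(x_j)P'_j.\tag{A2}$$

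Naming each $\Delta^jf$ and $(\Delta')^jA$ gives a first-order system $\Phi(x,g,\partial g)=0$ in a vector $g$ of $O(wd)$ unknowns. Its equations have degree at most $d$. A *field solution* consists of a field $K\supseteq\mathbb F$, commuting derivations $\partial_1,\dots,\partial_v$ of $K$, and tuples $x,g$ over $K$ that satisfy the system and $\partial_ix_j=\delta_{ij}$.

**Lemma 7.** *If $\mathcal G$ is 3-colorable, the system has a polynomial solution of degree at most $d$. If it has a field solution, then $\mathcal G$ is 3-colorable.*

*Proof.* For $a,b\in\{-1,0,1\}$, we have $a^2+ab+b^2=1$ exactly when $a\ne b$. Let $A(y)$ interpolate a proper coloring with these colors. Taylor's formula gives $A_*=A(y')$. Both left sides of (A2) then vanish on $H^{2w}$, and division by the $\pi(x_j)$ supplies $P_j$ and $P'_j$. The operators $\Delta$ and $\Delta'$ do not increase degrees.

Conversely, take a field solution, and let $K_0$ be its field of constants. For each original unknown $f$,
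$$0=\Delta^{d+1}f=\sum_{|e|=d+1}\binom{d+1}{e}z^e\partial^ef.$$
Applying $\partial_z^e$ gives $(d+1)!\,\partial^ef=0$. So all derivatives of order $d+1$ vanish, and those of order $d$ lie in $K_0$. Subtracting $\sum_{|e|=d}x^e\partial^ef/e!$ and repeating shows that $f$ is a polynomial of degree at most $d$ over $K_0$.

Differentiation also shows that the monomials in $x$ of degree below $q$ are linearly independent over $K_0$. Hence $A$ involves only $y$, and $A_*=A(y')$. As $3d<q$, the equations (A2) are polynomial identities. Evaluating them on $H^{2w}$ gives a proper coloring. ∎

### B.2 Repetition along One Line

For $i\in\{1,\dots,m^4\}\subseteq\mathbb F$, let $T_i$ be the $v\times m$ matrix with entries $i^{jl}$, where $1\le j\le v$ and $0\le l<m$.

**Lemma 8** (after Gabizon and Raz, 2008). *Let $K\supseteq\mathbb F$ be a field and let $U\subseteq K^m$ have dimension at most $v$. At most $m^3$ indices $i$ admit a nonzero $a\in K^v$ with $aT_i\in U$.*

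*Proof.* Choose an $m\times v$ matrix $B$ of rank $v$ with $UB=0$. After column operations, its columns are the coefficient vectors of polynomials $f_l$ of distinct degrees below $m$. Every index in question is a root of $\det(f_l(t^j))_{j,l}$. By the rearrangement inequality, exactly one permutation contributes the highest power of $t$. So this polynomial is nonzero, and its degree is at most $v^2m$. ∎

A point of $\mathbb F^M$ consists of a base $u$ and, for every $i$, vectors $g^i$, $g^i_j$ and $g^i_{jl}=g^i_{lj}$, where $j,l\le v$. The bounds on $d$ and $M$ do not depend on $C$. Put $x^i=T_iu$, and define the vector-valued one-forms
$$\theta^i=dg^i-\sum_jg^i_j\,dx^i_j,\qquad \theta^i_j=dg^i_j-\sum_lg^i_{jl}\,dx^i_l.$$
Symmetry of $g^i_{jl}$ gives
$$d\theta^i=-\sum_j\theta^i_j\wedge dx^i_j.\tag{A3}$$

A curve is *legal* if all these forms and all the polynomials $\Phi(x^i,g^i,(g^i_j)_j)$ vanish identically on it. Once the restrictions of $\mathrm{Adj}$ to the line are precomputed, a circuit of polylogarithmic size checks this.

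For Lemma 2(a), let $F(u)$ consist of $u$ and the derivatives of order at most two of the polynomial solution at all points $T_iu$. The chain rule shows that its restrictions are legal.

### B.3 Soundness

Assume the hypothesis of Lemma 2(b). Apply Lemma 5 with $\varepsilon=1/40$, so that $\gamma=\beta m$.

**Finding a variety.** Put $m_0=\lceil(1-3\varepsilon)m\rceil$. At each $y\in Y^*$, the velocities from Lemma 5 have bases spanning at least $m_0$ dimensions. They are annihilated by $dQ$ and by all the forms $\theta^i,\theta^i_j$. So $Y^*$ lies in the algebraic set $V_0\subseteq\overline{\mathbb F}^M$ defined by $Q=0$, by all the equations $\Phi=0$, and by
$$\operatorname{rank}\big(dQ,(\theta^i)_i,(\theta^i_j)_{i,j}\big)\le M-m_0.$$
These equations, including the minors, have degree at most $e=ME$.

Let $t$ be the largest dimension of a component of $V_0$ that meets $Y^*$. Intersect $V_0$ successively with the zero sets of $t$ uniformly random polynomials over $\mathbb F$ of degree at most $e$. A point $y\in Y^*$ survives with probability $q^{-t}$. Condition on this event.

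By Bézout's inequality, each intermediate set has at most $e^M$ components. On a component of positive dimension some coordinate $z_l$ is nonconstant, so $(z_l-y_l),\dots,(z_l-y_l)^e$ are linearly independent there. The next polynomial therefore vanishes on that component with probability at most $q^{-e}$. Since $Me^Mq^{-e}\le1/2$, the point $y$ ends up isolated with conditional probability at least $1/2$.

Lemmas 5(b) and 6 now give $|Y^*|q^{-t}/2\le q^{2\varepsilon m}$. Hence $t\ge(1-6\varepsilon)m$.

Take a component of dimension $t$ through a point of $Y^*$. Let $K$ be its function field and $\Omega=\Omega_{K/\overline{\mathbb F}}$ its space of differentials. The derivations of $K$ over $\overline{\mathbb F}$ form the dual of $\Omega$ and a $t$-dimensional subspace of $\ker dQ\subseteq K^M$.

Ranks at the generic point are at least their values at the point of $Y^*$. So $\ker dQ$ has dimension $m'$, and $du$ has rank at least $m_0$ on it. This has two consequences:

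- The span $\mathcal N^*\subseteq\Omega$ of all components of all $\theta^i,\theta^i_j$ has dimension at most $m'-m_0\le m/10$.
- The map $\psi:K^m\to\Omega$ given by $\psi(a)=\sum_ja_j\,du_j$ has a kernel of dimension at most $(m-m_0)+(m'-t)\le m/4$.

**Finding an integrable family.** For a set $I$ of indices, let $\mathcal N(I)$ be spanned by the components of $\theta^i$ for $i\in I$. Call $i\in I$ *good* if all components of all $\theta^i_j$ also lie in $\mathcal N(I)$. We claim that at most $m^3$ indices in $I$ are not good.

Since $K$ is infinite, there is one derivation $\xi\in\mathcal N(I)^\perp$ such that every index $i\in I$ that is not good has some $\theta^i_j(\xi)\ne0$. Consider the map
$$\mathcal N(I)\longrightarrow\Omega/\mathcal N^*,\qquad \theta\longmapsto d\theta(\xi,\cdot).$$
It is $K$-linear, because $\theta(\xi)=0$ gives $d(f\theta)(\xi,\cdot)=f\,d\theta(\xi,\cdot)+\xi(f)\theta$. Let $U\subseteq K^m$ consist of the vectors that $\psi$ sends into its image, modulo $\mathcal N^*$. Then
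$$\dim U\le m/4+m/10+m/10\le v.$$
By (A3), the map sends $\theta^i$ componentwise to $-\sum_j\theta^i_j(\xi)\,dx^i_j$. So every index that is not good has a nonzero $a$ with $aT_i\in U$. Lemma 8 proves the claim.

Start with all $m^4$ indices and repeatedly keep only the good ones. Within $m/10+1$ steps, some step leaves the span $\mathcal N$ unchanged. More than $m^3$ indices remain after that step. Their forms $\theta^i$ span $\mathcal N$, and by (A3) their derivatives lie in $\mathcal N\wedge\Omega$. The identity
$$d\theta(\xi,\xi')=\xi(\theta(\xi'))-\xi'(\theta(\xi))-\theta([\xi,\xi'])$$
then shows that $\mathcal N^\perp$ is closed under brackets.

**Extracting a solution.** Apply Lemma 8 to $\psi^{-1}(\mathcal N)$. For some remaining $i$, the forms $dx^i_1,\dots,dx^i_v$ are independent modulo $\mathcal N$. Extend them by exact forms to a basis of $\Omega/\mathcal N$, and let $\partial_1,\partial_2,\dots$ be the dual basis of $\mathcal N^\perp$.

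As in the Frobenius theorem, these derivations commute: their brackets lie in $\mathcal N^\perp$ and annihilate every basis form. For $j\le v$, the equation $\theta^i(\partial_j)=0$ says that $\partial_jg^i=g^i_j$. Thus $(x^i,g^i)$ is a field solution, and Lemma 7 shows that $\mathcal G$ is 3-colorable. ∎

## C From Curves to Fingerprints: Proof of Lemma 3

We use the Johnson bound in the following form. In a universe of at most $U$ elements, there are at most $2U/t$ sets of size at least $t$ whose pairwise intersections have size at most $t^2/(2U)$. This follows from Cauchy–Schwarz applied to the number of sets containing each element.

For (a), let every $x^\tau$ be the accepting computation on $F\circ\ell$.

For (b), put $G=q^{\beta m/4}$. Given one list for each $\alpha$, call a string *$p$-heavy* if its fingerprint is listed for at least a $p$ fraction of the $\alpha$. Distinct strings of the same length, at most $L$, have equal fingerprints for at most $L$ values of $\alpha$. By the Johnson bound, at most $2G/p$ strings of each length are $p$-heavy whenever $p\ge1/(400LG^2)$.

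For at least half of the lines, at least $4/5$ of the pairs $(\alpha,\alpha')$ are accepted. Fix such a line, use the lists of its keys $(\ell,\alpha)$, and put $p=1/(100LG)$. Regard the empty string as heavy.

At most $4LG/p$ strings are not heavy but extend a heavy string by one bit. Each is listed at both $\alpha$ and $\alpha'$ with probability less than $p^2$. Thus, except with probability $4LGp=1/25$, every $x^\tau$ in every accepted run is heavy.

There are at most $t=200LG^2$ heavy strings of length $L$. Except with probability at most $t^2L/q^m=o(1)$, their fingerprints at $\alpha$ are distinct, and none with $A_\ell x\ne b_\ell$ has $\mathrm{fp}_\alpha(A_\ell x-b_\ell)=0$.

So for at least half of the pairs, an accepted run consists of copies of one heavy solution $x$. A single $x$ works for at least a $1/(2t)$ fraction of the pairs. It describes a legal curve, and the code of each point of that curve is $1/(2t)$-heavy for the lists of its base.

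The total number of points with this last property is at most $4tG\,q^m=800LG^3q^m\le q^{(1+\beta)m}$. Lemma 2(b) completes the proof. ∎

## D From Fingerprints to Examples: Proof of Lemma 4

### D.1 Rounding Matrices

Put $k=30m$ and choose $\omega\in\mathbb F$ of order $k$. Let $\mathcal R$ be the $\mathbb F$-algebra with basis $X^iZ^j$, for $i,j\in\mathbb Z$, and relation $ZX=\omega XZ$. The *degree* of an element is the largest absolute value of an exponent in it.

Comparing leading terms shows that $\mathcal R$ is a domain. It is finite over the central subring $\mathbb F[X^{\pm k},Z^{\pm k}]$, so inverting the nonzero elements of that subring gives a division ring $\mathcal D$.

Let $\mathcal R$ act on $\mathbb F^k$ by $Xe_j=e_{j+1}$ and $Ze_j=\omega^je_j$, with indices modulo $k$. Write $\bar P$ for the matrix of $P$. The $k^2$ matrices $\bar X^i\bar Z^j$ form a basis of all matrices. Moreover,
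$$\operatorname{rank}\bar P\ge k-4\deg P\qquad(P\ne0).\tag{A4}$$
Indeed, after multiplying by monomials we may write $P=\sum_{i=0}^tX^iP_i(Z)$, where $P_t$ is a nonzero polynomial and both $t$ and its degree are at most twice the original $\deg P$. The columns $0\le j<k-t$ with $P_t(\omega^j)\ne0$ have their last nonzero entries in distinct rows.

Cut $\mathbb Z/k$ into 30 arcs of length $m$. A *far pair* $(\Pi,\Pi')$ consists of the coordinate projections onto two distinct nonadjacent arcs. Both are taken in the basis $(e_j)$, or both in the eigenbasis of $\bar X$, which $\bar Z$ shifts cyclically. If $\deg P\le m$, then $\Pi\bar P\Pi'=0$. Call a matrix $B$ *admissible* if $\operatorname{rank}(\Pi B\Pi')\le10^{-5}m$ for all far pairs.

**Lemma 9.** *There is a map $B\mapsto[B]\in\mathcal D$ on admissible matrices with the following property. Let $B_1,B_2,B_3$ be admissible and let $R\in\mathcal R$ have degree at most $m$. If one of*
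$$B_1-B_2,\qquad B_1-\bar R,\qquad B_1-B_2-B_3,\qquad B_1-B_2B_3$$
*has rank at most $m$, then the corresponding expression in the $[B_i]$ and $R$ is zero.*

*Proof.* Removing the far blocks in the first basis changes $B_i$ by an error of rank at most $0.009m$. It leaves a combination of monomials with $X$-exponents in $[-2m,2m]$. The second basis does the same for the $Z$-exponents.

Requiring $\bar P$ to annihilate all six errors on the left imposes at most $0.054mk<(2m+1)^2$ linear conditions. So some nonzero $P$ of degree at most $m$ does this. Both exponents in $\bar PB_i$ are then bounded, and $\bar PB_i=\bar Q_i$ with $\deg Q_i\le3m$. Likewise there are a nonzero $P'$ and elements $Q'_i$, with the same degree bounds, such that $B_i\bar P'=\bar Q'_i$.

For any such left and right choices, (A4) gives $Q_iP'=PQ'_i$. Hence $[B_i]=P^{-1}Q_i=Q'_iP'^{-1}$ does not depend on the choices.

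Multiply the given matrix by $\bar P$ on the left and $\bar P'$ on the right. The result represents an element of degree at most $6m$, which in the last case is $Q_1P'-Q_2Q'_3$. By (A4) this element is zero. Cancel $P$ and $P'$ in $\mathcal D$. ∎

### D.2 Runs as Equations on a Tree

Identify $\mathbb F_{q^m}$, as a vector space, with the polynomials in $Z$ of degree below $m$. For a test and a value $\tau$, the four quantities
$$\mathrm{fp}_\alpha(x),\quad \mathrm{fp}_{\alpha'}(x),\quad \mathrm{fp}_\alpha(A_\ell x),\quad \mathrm{fp}_\alpha(x[\tau])$$
each have the form $\sum_{i\le L}x_iR_i$ with known $R_i$. We call them *registers*.

For $f\in\mathcal D$, put $\operatorname{av}(f)=k^{-1}\sum_{i=0}^{k-1}Z^ifZ^{-i}$. The equations
$$Zy=yZ,\qquad f=y+Zz-zZ$$
imply $y=\operatorname{av}(f)$. Suppose that $f\in\mathcal R$ has $X$-exponents in $[-m,m]$ and $Z$-exponents in $[0,m)$. Then $\operatorname{av}(f)$ is its $X^0$ part, and a suitable $z$ exists because $X^iZ^{j-1}$ has commutator $(\omega^i-1)X^iZ^j$ with $Z$. We use these equations whenever we write $\operatorname{av}$ below.

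Take a root with one child for each $\tau\in\mathbb F$. Each such child is the top of a complete $m$-ary tree with $L$ leaves. The whole tree has polylogarithmic size and $s=\log_mL+2=O(1)$ levels. For each register we introduce unknowns and equations as follows.

- Every non-root node owns $\mathsf a$ and $\mathsf b$, intended as the partial sums before and after its interval of leaves.
- Every internal non-root node also owns $\mathsf p$, with $\mathsf a=\operatorname{av}(\mathsf p)$ and $\mathsf b=\operatorname{av}(X^{-m}\mathsf p)$.
- The $j$th child of that node has the equations $\mathsf a=\operatorname{av}(X^{1-j}\mathsf p)$ and $\mathsf b=\operatorname{av}(X^{-j}\mathsf p)$, using the parent's $\mathsf p$.
- Leaf $i$ has $\mathsf b=\mathsf a+\mathsf xR_i$ and $\mathsf x^2=\mathsf x$, with one $\mathsf x$ for all four registers.
- Each child of the root has $\mathsf a=0$. Its third $\mathsf b$ equals $\mathrm{fp}_\alpha(b_\ell)$, and its first $\mathsf b$ equals a single unknown owned by the root.

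In any solution over $\mathcal D$, each $\mathsf x$ is $0$ or $1$, and the partial sums agree at all interval boundaries. So the solution gives a run, and each report is the value of a designated unknown. Conversely, a run gives a solution by taking $\mathsf p=\sum_{j=0}^mX^jS_j$, where $S_j$ is the partial sum after $j$ children.

Using auxiliary unknowns, put every equation into one of the forms $\mathsf y=R$, $\mathsf y=\mathsf v+\mathsf w$ or $\mathsf y=\mathsf v\mathsf w$. Pad so that every node owns the same constant number of unknowns. All constants have degree at most $m$, as do all values in the solution obtained from a run. The equations of a node involve only its *visible* unknowns, namely its own and its parent's.

### D.3 Linear Checks

Put $a=2k$. For a node $\nu$, a vector of the space $V_\nu$ consists of a base $(u_1,u_2)\in\mathbb F^k\times\mathbb F^k$ and a pair $(\mathsf y_1,\mathsf y_2)\in\mathbb F^k\times\mathbb F^k$ for each visible unknown $\mathsf y$. Write $\mathbf y_i$ for the tuple of all $\mathsf y_i$. Matrices $B=(B_{\mathsf y})$ define the subspace $\Gamma(B)$ on which $\mathsf y_i=B_{\mathsf y}u_i$.

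The *checks* of $\nu$ are the following linear maps on $V_\nu$.

| Purpose | Map | Budget |
|---|---|---|
| Equal blocks (three checks) | $(u_1,\mathbf y_1)$; $(u_2,\mathbf y_2)$; $(u_1+u_2,\mathbf y_1+\mathbf y_2)$ | $k$ |
| Each $\mathsf y$ and far pair | $(u_1-\Pi'u_1,\ \Pi\mathsf y_1)$ | $k-m$ |
| $\mathsf y=R$ | $\mathsf y_1-\bar Ru_1$ | $0$ |
| $\mathsf y=\mathsf v+\mathsf w$ | $\mathsf y_1-\mathsf v_1-\mathsf w_1$ | $0$ |
| $\mathsf y=\mathsf v\mathsf w$ | $(u_2-\mathsf w_1,\ \mathsf v_2-\mathsf y_1)$ | $k$ |

On $\Gamma(B)$, the first three checks have rank $k$. Every other check has rank equal to its budget plus the rank of the corresponding error, such as $\Pi B_{\mathsf y}\Pi'$ or $B_{\mathsf v}B_{\mathsf w}-B_{\mathsf y}$. All constants in $O(\varepsilon m)$ below are absolute.

**Lemma 10.** *Let $\varepsilon$ be sufficiently small, and let $T\subseteq V_\nu$ be a subspace of dimension at most $(1+\varepsilon)a$. Suppose $T$ contains at least $q^{(1-3\varepsilon)a}$ vectors with distinct bases, on which every check of budget $t$ takes at most $q^{t+\varepsilon a}$ values. Then there are admissible matrices $B_{\mathsf y}$ such that the $[B_{\mathsf y}]$ satisfy the equations of $\nu$ and each map $\mathsf y_1-B_{\mathsf y}u_1$ has rank $O(\varepsilon m)$ on $T$.*

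*Proof.* A check of budget $t$ has a fiber in $T$ of size at least $q^{a-t-4\varepsilon a}$. Its rank on $T$ is therefore at most $t+5\varepsilon a$.

The bases of $T$ span at least $(1-3\varepsilon)a$ dimensions. Lift this span linearly into $T$ and extend the lift to all bases. We obtain the graph $\Gamma_0$ of a linear map
$$\mathbf y_1=B_{11}u_1+B_{12}u_2,\qquad \mathbf y_2=B_{21}u_1+B_{22}u_2,$$
with $\dim(T\cap\Gamma_0)\ge(1-3\varepsilon)a$. On $\Gamma_0$, every check exceeds its budget by at most $8\varepsilon a$.

The first three checks bound the ranks of $B_{12}$, $B_{21}$ and $B_{11}+B_{21}-B_{12}-B_{22}$ by $8\varepsilon a$. Take $B=B_{11}$. Then $T\cap\Gamma(B)$ has codimension $O(\varepsilon m)$ in both spaces, which gives the last assertion. It also shows that every error has rank $O(\varepsilon m)$. For small $\varepsilon$ the matrices are admissible, and Lemma 9 applies. ∎

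### D.4 Construction of the Sample

Given a test and a pair $(z,z')\in V_\nu^2$, each *channel* of $\nu$ outputs a key and a value.

| Channel | Key | Value | Budget |
|---|---|---|---|
| One for each $\tau\in\mathbb F$ | the test | $z+\tau z'$ | $a$ |
| Velocity | the test | $z'$ | $a$ |
| One for each check | the test | the check at $z'$ | that of the check |
| One for each report $\mathsf y$ owned by $\nu$ | the report's key | $(u_1,\mathsf y_1)$ read from $z'$ | $k$ |
| Clock | constant | $0$ | $0$ |

There are polylogarithmically many channels. In each, a uniform test gives a uniform key. A *letter* is a triple (channel, key, value). Let $W$ be $q^a$ times the number of tests. If a channel has $\kappa$ keys and budget $t$, its letters have the integer *weight* $W/(\kappa q^t)$.

The sample contains one string for each test and each line $u+\tau u'$ in $\mathbb F^a$. A *value* for an unknown is a vector in $\mathbb F^{2a}$, giving its coordinates in both $z$ and $z'$. The bases of $z$ and $z'$ are $u$ and $u'$. The unknowns owned by one node thus have $D=q^b$ joint values, where $b=O(m)$.

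The string is written by the following recursion, starting at the root.

> At a node, loop lexicographically through $\{0,\dots,q-1\}^b$, assigning values to the unknowns it owns. In each round, an internal node calls all its children in order. In each round, a leaf writes a *block*: for every channel on its root path, in a fixed order, it writes the current letter as many times as its weight.

The depth is bounded, so the sample has total length $q^{O(m)}$ and is computable in polynomial time.

**Completeness.** Choose runs by Lemma 3(a), and take their solutions from D.2. For each string, the matrices of the solution, applied to $u$ and $u'$, give every unknown an intended value. Its *shift* is its current value minus that intended value.

Fix a leaf and the shifts along its root path. At each node of the path, $(z,z')$ lies in $\Gamma(B)^2$ translated by a vector determined by the shifts, where $B$ is the solution for the test. So, over all strings, a channel of budget $t$ has at most $q^t$ values for each key. For report channels this uses Lemma 3(a). Listing these letters with their weights costs at most $W$ per channel, and contains every block of this leaf with these shifts as a subsequence.

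Run the same recursion with loops over $\{0,\dots,2q-1\}^b$, read modulo $q$ as shifts, and write these lists at the leaves. For a given string and node, let $o\in\{0,\dots,q-1\}^b$ represent the negative of the intended value. The integer translation $y\mapsto y+o$ preserves lexicographic order and sends each value to its shift. By induction every string embeds.

We may therefore take
$$r=(\#\text{leaves})(\#\text{channels})(2q)^{bs}W=q^{o(m)}D^sW,$$
since $2^{bs}=2^{O(m)}$ and $q\to\infty$. This proves Lemma 4(a).

### D.5 Soundness

**Lemma 11.** *Suppose $c_E(S)\le gD^sW$ for an integer $g\ge1$. Then there is a set $\mathcal A$ of letters, of total weight at most $(g\log N)^{O(s)}W$, with the following property. For every test and line, one assignment of values to all unknowns of the tree makes every channel output a letter of $\mathcal A$.*

*Proof.* A block is a *piece* of height $0$. The output of a recursive call is a piece of positive height, with leaves giving height $1$. A set of letters *serves* a block if it contains all its letters. It serves a higher piece if it serves all the pieces in one of its rounds. It suffices to serve every string of $S$.

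We show by induction on $j$ that, for any string $\sigma$ of length at most $gD^jW$, a set of weight at most $f_j(g)W$ serves all pieces of height $j$ that are subsequences of $\sigma$. Here
$$f_0(g)=g,\qquad f_j(g)=\lceil5g\ln N\rceil f_{j-1}(2g).$$
For $j=0$, take the letters whose number of occurrences in $\sigma$ is at least their weight.

For $j>0$, cut $\sigma$ into windows of length $2gD^{j-1}W$, the last possibly shorter. There are at most $D/2$ cuts. So, in an embedding of a piece, at least $D/2$ of its $D$ rounds lie inside single windows. The clock makes each round at least $D^{j-1}W$ long, so a window holds at most $2g$ rounds. Hence at least a $1/(4g)$ fraction of the windows hold a whole round of that piece.

There are at most $N$ pieces of height $j$. By a union bound, some $\lceil5g\ln N\rceil$ windows include such a window for every embedded piece. Apply the induction hypothesis to each of them and take the union. ∎

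We now prove Lemma 4(b). Choose $\varepsilon$ small in terms of $\eta$ and the absolute constants above, and put $\gamma=\varepsilon^2a/20$. Choose $C$ large enough that Lemma 5 applies to degree-one curves in every $V_\nu$, with base dimension $a$. This fixes a bound on $s$.

Since $r=q^{o(m)}D^sW$, we can then choose $\delta_0>0$ so that $c_E(S)\le q^{\delta_0m}r$ gives a set $\mathcal A$ of weight at most $q^{\gamma/2}W$ in Lemma 11. Fix the assignments that the lemma provides.

In a channel of budget $t$, call a key *crowded* if it has more than $q^{t+\gamma-1}$ letters in $\mathcal A$. At most a $q^{1-\gamma/2}$ fraction of the keys are crowded. So at least $9/10$ of the tests meet no crowded key. Fix such a test.

**Decoding each node.** At a node $\nu$, the assignments give a curve $z+\tau z'$ over every line of $\mathbb F^a$. These curves have at most $q^{a+\gamma}$ points and at most $q^{a+\gamma}$ velocities in total.

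While at least $q^{2a-\gamma}$ curves remain, Lemma 5(a) gives a subspace $T$ of dimension at most $(1+\varepsilon)a$ that contains at least $q^{(1-3\varepsilon)a}$ of their velocities, with distinct bases. Remove all curves with velocity in $T$. This produces at most $q^{4\varepsilon a}$ subspaces, which contain the velocities for all but an $O(q^{-\gamma})$ fraction of the lines. The check channels are uncrowded, so Lemma 10 gives matrices for each subspace.

**Joining the nodes.** Suppose subspaces at two nodes give matrices $B,B'$ for a shared unknown, with $[B]\ne[B']$. By Lemma 9, $\operatorname{rank}(B-B')>m$.

If the velocities over one line lie in both subspaces, then $(B-B')u'_1$ lies in a fixed space of dimension $O(\varepsilon m)$, by Lemma 10. This happens for at most a $q^{-m+O(\varepsilon m)}$ fraction of the lines. There are only $q^{O(\varepsilon m)}$ choices of subspaces and shared unknown.

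Hence some line has its velocity covered at every node and has no such conflict. Choose a covering subspace at each node. The values $[B_{\mathsf y}]$ then form a solution over $\mathcal D$ on the whole tree, and so give a run of the test.

**Defining the lists.** For a report channel and an uncrowded key, let $Y\subseteq\mathbb F^k\times\mathbb F^k$ be its set of values in $\mathcal A$. Then $|Y|\le q^{k+\gamma}$.

Let $B$ be a matrix decoded for this report from a subspace $T$. The velocities found in $T$ have at least $q^{k-3\varepsilon a}$ distinct coordinates $u_1$, and $\mathsf y_1-Bu_1$ takes at most $q^{O(\varepsilon m)}$ values on them. So some translate of the graph of $B$ contains at least $q^{k-c\varepsilon m}$ points of $Y$, for an absolute constant $c$.

List every $[B]\in\mathbb F_{q^m}$ that arises from an admissible $B$ with this last property. This list depends only on the channel and the key. If $[B]\ne[B']$, translates of their graphs share at most $q^{k-m}$ points. The Johnson bound therefore limits the list to $q^{O(\varepsilon m)}$ elements.

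Give crowded keys empty lists, and merge the lists of each key over the polylogarithmically many report channels. For small $\varepsilon$, the merged lists have size at most $q^{\eta m}$. They accept every test that meets no crowded key. This proves Lemma 4(b) and completes the proof of Theorem 1. ∎
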